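\documentclass[envcountsect,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts}
\usepackage[hidelinks]{hyperref}

\title{A Short Proof of the Parys--Wi\k{a}cek Bound for~Solving Parity Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}

\begin{document}

\maketitle

\begin{abstract}
Parys and Wi\k{a}cek showed that a parity game with $n$ vertices, $m$ edges, and $d=\omega(\log n)$ priorities, placed in vertices, can be solved in time $\Oo(mn^{1.45+\log_2(d/\log_2 n)}/d)$.
They count the leaves of a universal tree using generating functions, and then appeal to the progress measure algorithm of Jurdzi\'nski and Lazi\'c.

We give a short proof of the same time bound.
It assumes only positional determinacy and the linear-time algorithm for reachability games.
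We build a safety automaton by placing three smaller automata in a row, and we verify its correctness and size by three direct inductions.
Neither universal trees nor progress measures are needed, although the resulting algorithm uses quasi-polynomial space.
Separately, we recover the bound of Parys and Wi\k{a}cek on the width of universal trees by counting chains in a binary search tree.
\end{abstract}

\section{Introduction}

Several basic questions in verification, among them model checking for the modal $\mu$-calculus, amount to finding the winner of a parity game~\cite{EJS}.
The first quasi-polynomial algorithm for this task is due to Calude, Jain, Khoussainov, Li, and Stephan~\cite{Calude}.
Gimbert and Ibsen-Jensen~\cite{GI} shortened its proof, and Boja\'nczyk and Czerwi\'nski~\cite{toolbox} recast it as the construction of a \emph{separating automaton}.
Jurdzi\'nski and Lazi\'c~\cite{JL} found another algorithm, based on progress measures, which Fijalkow~\cite{Fijalkow} explained in terms of \emph{universal trees}.

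For games with priorities in vertices and $d=\omega(\log n)$, Parys and Wi\k{a}cek~\cite{PW} sharpened the analysis of the latter algorithm by a factor of $d^2$, arriving at the time bound
\begin{equation}\label{eq:goal}
	\Oo\bigl(m\cdot n^{1.45+\log_2(d/\log_2 n)}/d\bigr).
\end{equation}
Their proof starts from Fijalkow's universal tree, solves the recurrence for its width using a two-variable generating function, and estimates the solution with the help of two calculus lemmata.
To pass from trees to games, it relies on the theory developed in~\cite{JL}: existence of progress measures, trimming of the least measure, and correctness and cost of lifting.
Polynomial-time algorithms have recently been announced, in the wake of work on strongly polynomial linear programming (see~\cite{explicit} and the account in~\cite{JC}).
They would imply~\eqref{eq:goal}, through much heavier machinery; we have not checked them and do not use them.

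In this paper we prove~\eqref{eq:goal} without any of the above tools.
We define an automaton that runs three smaller automata one after another.
The key observation concerns a path on which all three fail, in a graph whose cycles are all won by Even.
Either the middle automaton already accounts for many vertices, or it has met the top odd priority.
In the second case the two outer parts of the path share no vertex, so their numbers of vertices add up.
The size of the automaton is then bounded by a one-line induction, which gives the constant $\log_2e<1.45$ directly.

The ingredients have the following origins.
The reduction to a safety game comes from~\cite{toolbox}, and running automata one after another is the sequential product used by Anand et al.~\cite{Anand}.
The three-part recursion is that of the trees in~\cite{JL,Fijalkow}.
Czerwi\'nski et al.~\cite{Czerwinski} turn any universal tree into a separating automaton, proving correctness through progress measures, and ours is in essence what their construction gives for those trees.
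Doubling a witness across a dominating priority goes back to~\cite{Calude}, and related halving arguments appear in~\cite{Lehtinen,Parys}.
Counting only the vertices of the rarer parity is taken from~\cite{JL,PW}.
Our contribution is the direct analysis of the recursion on paths of the game, which turns out to be both short and precise enough for~\eqref{eq:goal}.

Sections~\ref{sec:automata} and~\ref{sec:games} contain the whole proof.
Section~\ref{sec:trees} is independent of them and gives a short proof of the other theorem of~\cite{PW}, on the width of universal trees.

\section{Preliminaries}

\paragraph{Parity games.}
A \emph{parity game} is played by Even and Odd on a directed graph $(V,E)$ with $n\geq2$ vertices and $m$ edges.
Every vertex has a successor, so $m\geq n$.
Each vertex $v$ has an owner and a \emph{priority} $\pi(v)\in\{1,\dots,d\}$, where $d$ is even.
A token is moved forever along edges, each time by the owner of the current vertex.
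Even wins if the largest priority seen infinitely often is even, and Odd wins otherwise.
We use \emph{positional determinacy}~\cite{EJ}: from each vertex, one of the players has a winning strategy whose moves depend only on the current vertex.

Paths and cycles may repeat vertices.
A graph with priorities is \emph{even} if the largest priority on each of its cycles is even.
If Even follows a positional strategy winning from $v$, then the vertices and edges that can occur in a play from $v$ form an even graph, since Odd could otherwise reach an offending cycle and repeat it forever.

\paragraph{Automata and reachability games.}
An \emph{automaton} $\Aa$ has a finite set of states, of size $|\Aa|$, an initial state, and a partial deterministic transition function $\delta$.
It \emph{rejects} a finite or infinite word if its run from the initial state meets a letter for which there is no transition.
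Letters are priorities, and reading a path means reading the priorities of its vertices.

In a \emph{reachability game} Odd tries to bring the token to a given set of positions.
The positions from which he can force this are found by the usual backward search, in time linear in the number of positions and moves (see, e.g., \cite[Theorem~1]{Anand}).
Time is measured on a unit-cost RAM.

\section{On the size of separating automata}\label{sec:automata}

This section is devoted to the following theorem.

\begin{theorem}\label{thm:automaton}
For all integers $k\geq0$ and $h\geq1$ there is an automaton $\Aa_{k,h}$ over the alphabet $\{1,\dots,2h\}$ such that
\begin{enumerate}
\item[(a)] it rejects every infinite word in which the largest letter occurring infinitely often is odd;
\item[(b)] it rejects no path of an even graph that has priorities at most $2h$ and fewer than $2^{k+1}-1$ vertices of odd priority;
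\item[(c)] $|\Aa_{k,h}|\leq e^L(2+2h/L)^k$ for every real $L>0$;
\item[(d)] its transition table can be computed in time $\Oo(h\cdot|\Aa_{k,h}|)$.
\end{enumerate}
\end{theorem}

We define $\Aa_{k,h}$ recursively, allowing also $h=0$, when the alphabet is empty.
If $k=0$ or $h=0$, there is one state, with a loop for each even letter of the alphabet and no other transitions.
Otherwise $\Aa_{k,h}$ consists of three disjoint \emph{blocks}, which are copies of
\[
	\Aa_{k-1,h},\qquad\Aa_{k,h-1},\qquad\Aa_{k-1,h},
\]
in this order.
Its initial state is that of the first block, and it obeys two rules.
\begin{itemize}
\item The letter $2h$ leads from every state to the initial state.
\item Any other letter is handled by the current block.
If the block has no transition for it, the letter leads to the initial state of the next block; in the third block the transition remains undefined.
\end{itemize}
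In particular, the letter $2h-1$ always leads from the middle block to the third one.
For instance, $\Aa_{1,1}$ has three states and rejects exactly the words containing $111$.

Each of the next three lemmata is proved by induction on $k+h$.

\begin{lemma}\label{lem:odd}
No infinite run of $\Aa_{k,h}$, starting in any state, reads a word in which the largest letter occurring infinitely often is odd.
\end{lemma}

\begin{proof}
If $k=0$ or $h=0$, no odd letter can be read.
Otherwise, note that such a word contains $2h$ only finitely often.
From some point on the run thus never returns to an earlier block, so it eventually stays in one block.
This contradicts the induction hypothesis for that block.
\qed
\end{proof}

\begin{lemma}\label{lem:even}
Let $P$ be a path in an even graph, with all priorities on $P$ at most $2h$.
If $\Aa_{k,h}$ rejects $P$, then $P$ visits at least $2^{k+1}-1$ distinct vertices of odd priority.
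\end{lemma}

\begin{proof}
Cut $P$ so that it ends with the vertex that causes rejection.
For $h=0$ there is no such path, and for $k=0$ its last vertex has odd priority.
Let $k,h\geq1$.
Since $2h$ restarts the automaton, we may discard everything up to and including the last occurrence of this priority.
Then $P=XYZ$, where $X$, $Y$, $Z$ are read by the three blocks from their initial states, and each part ends with the vertex for which its block has no transition.
Let $w$ be the last vertex of $Y$.

If $\pi(w)\leq2h-2$, then all priorities on $Y$ are at most $2h-2$ and $\Aa_{k,h-1}$ rejects $Y$.
The induction hypothesis finds the required vertices in $Y$.

Otherwise $\pi(w)=2h-1$, which is the largest priority on $P$.
No vertex occurs in two of $X$, $w$, $Z$, as it would close a cycle through $w$ whose largest priority is odd.
By the induction hypothesis for $\Aa_{k-1,h}$, each of $X$ and $Z$ visits at least $2^k-1$ distinct vertices of odd priority.
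Together with $w$, this makes $2^{k+1}-1$.
\qed
\end{proof}

\begin{lemma}\label{lem:size}
If $0<x<1$, then $|\Aa_{k,h}|\leq(2/x)^k(1-x)^{-h}$.
\end{lemma}

\begin{proof}
Call the right side $B$.
As $B\geq1$, the claim holds if $k=0$ or $h=0$.
Otherwise $|\Aa_{k,h}|=2|\Aa_{k-1,h}|+|\Aa_{k,h-1}|\leq xB+(1-x)B=B$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:automaton}]
Items (a) and (b) follow from Lemmata~\ref{lem:odd} and~\ref{lem:even}.
For (c), take $x=L/(h+L)$ in Lemma~\ref{lem:size} and use $(1+L/h)^h\leq e^L$.

For (d), list the states from left to right.
Every block, at every depth of the recursion, is then an interval that begins with its initial state.
Given a letter $p$, descend through the recursion, stopping at the copies of $\Aa_{i,j}$ with $i=0$ or $2j\leq p$ (in the latter case $p\in\{2j,2j+1\}$).
By the two rules, $p$ sends all states of such a copy to its first state if $p$ is even, and to the first state after the copy if $p$ is odd; if no state follows, the transition is undefined.
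The recursion tree is ternary and has $|\Aa_{k,h}|$ leaves, so each letter takes time $\Oo(|\Aa_{k,h}|)$.
\qed
\end{proof}

\section{Using the automata}\label{sec:games}

Write $L=\log_2n$.
We first show that every parity game can be solved in time
\begin{equation}\label{eq:all}
	\Oo\bigl(m\cdot e^L\cdot(4+d/L)^{L-1}\bigr).
\end{equation}
This bound is nondecreasing in $d$, so we may assume $d\leq2n$: sort the priorities in use, and replace the $r$-th of them by $2r-1$ or $2r$, keeping its parity.
Next, if more than $n/2$ vertices have odd priority, add $1$ to all priorities and exchange the players.
Now at most $n/2$ vertices have odd priority, and no priority exceeds $d+2$.
We take $\Aa=\Aa_{k,h}$ with
\[
	h=d/2+1\qquad\text{and}\qquad k=\floor{\log_2(n+2)}-1.
\]
Then $2^{k+1}-1>n/2$, and $k\leq L-1+\log_2(1+2/n)\leq L-1+3/n$.

Consider the reachability game whose positions are pairs $(v,q)$ of a vertex and a state of $\Aa$.
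If $\delta(q,\pi(v))$ is undefined, then $(v,q)$ is a target position for Odd.
Otherwise the owner of $v$ chooses an edge $(v,u)$ and moves to $(u,\delta(q,\pi(v)))$.
Start in $(v,q_0)$, where $q_0$ is the initial state.
If Odd wins the parity game from $v$, then by following his strategy he reaches the target, by Theorem~\ref{thm:automaton}(a).
If not, Even has a positional winning strategy from $v$.
Following it keeps the first coordinate in an even graph with at most $n/2$ vertices of odd priority, so she avoids the target, by Theorem~\ref{thm:automaton}(b).
Thus the two games have the same winner.

The reachability game has $n|\Aa|$ positions and at most $m|\Aa|$ moves.
Since $h=\Oo(n)$, Theorem~\ref{thm:automaton}(d) lets us build and solve it in time $\Oo(m|\Aa|)$.
By Theorem~\ref{thm:automaton}(c),
\[
	|\Aa|\leq e^L(4+d/L)^{L-1+3/n}.
\]
As $(4+d/L)^{3/n}\leq(4+2n)^{3/n}=\Oo(1)$, this proves~\eqref{eq:all}.

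Finally, $4+d/L=(d/L)(1+4L/d)\leq(d/L)\cdot e^{4L/d}$, and hence
\[
	e^L(4+d/L)^{L-1}\leq\frac Ld\cdot e^{L(1+4L/d)}\cdot\Bigl(\frac dL\Bigr)^{L}
	=\frac1d\cdot L\,n^{(1+4L/d)\log_2e}\cdot n^{\log_2(d/L)}.
\]
If $d=\omega(\log n)$, then $4L/d\to0$, so the middle factor $L\,n^{(1+4L/d)\log_2e}$ is $\Oo(n^{1.45})$, because $\log_2e<1.443$.
This completes the proof of the main theorem.

\begin{theorem}\label{thm:main}
Parity games with $n$ vertices, $m$ edges, and $d=\omega(\log n)$ priorities, placed in vertices, can be solved in time
\[
	\Oo\left(m\cdot n^{1.45+\log_2(d/\log_2n)}\cdot\frac1d\right).
\]
\end{theorem}

\begin{remark}
Once the priorities are renumbered, all numbers and addresses have $\Oo(\log^2n)$ bits.
Charging for individual bits from that point on would add a polylogarithmic factor, which the last estimate absorbs.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main}, like its counterpart in~\cite{PW}, concerns time only.
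We store the whole reachability game and so use quasi-polynomial space, whereas the lifting algorithm of~\cite{JL} needs only quasi-linear space.
\end{remark}

\section{On the width of universal trees}\label{sec:trees}

Consider rooted trees in which the children of each node are linearly ordered and all leaves have the same depth, called the \emph{height}.
The \emph{width} is the number of leaves.
A tree of height $h$ is \emph{$n$-universal} if every tree of height $h$ and width at most $n$ maps into it injectively, preserving the child relation and the order of siblings.

Although we did not need such trees, the bound on their width from~\cite{PW} also has a short proof.
The tree below is essentially that of~\cite{JL,Fijalkow}, described without recursion.
Naming an interval by its highest key in a balanced search tree is akin to the alphabetic codes used in labelling schemes~\cite{Alstrup}.

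\begin{theorem}
Let $n\geq2$, $h\geq1$, $L=\log_2n$, and $k=\floor L$.
There is an $n$-universal tree of height $h$ whose width is at most
\[
	n\binom{h-1+k}{k}\leq n^{1+\log_2e+\log_2(1+(h-1)/L)}.
\]
For $h=\omega(\log n)$ this is $\Oo(n^{2.443+\log_2(h/L)})$.
\end{theorem}

\begin{proof}
Fix a binary search tree on the keys $1,\dots,n$ in which every key has at most $k+1$ ancestors, itself included.
The nodes of our tree $\Uu$ are the sequences of at most $h$ keys in which each key is an ancestor of the next one, with repetitions allowed.
Children extend a sequence by one key and are ordered by that key.
A leaf is determined by its last key and a multiset of $h-1$ ancestors of this key, so there are at most $n\binom{h-1+k}{k}$ leaves.

Given a tree of height $h$ and width at most $n$, number its leaves $1,2,\dots$ from left to right.
The leaves below any node form an interval.
Label the node by the lowest common ancestor of this interval in the search tree, which itself belongs to the interval.
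The labels of siblings then increase from left to right, and the label of a parent is an ancestor of the labels of its children.
Sending each node to the sequence of labels on the path to it, with the root's label omitted, gives the required map into $\Uu$.

The inequality is clear for $h=1$.
For $a=h-1\geq1$ the binomial theorem gives $\binom{a+k}{k}(a/L)^a\leq(1+a/L)^{a+k}$, that is,
\[
	\binom{a+k}{k}\leq(1+L/a)^a(1+a/L)^k\leq e^L(1+a/L)^L=n^{\log_2e+\log_2(1+a/L)}.
\]
If $h=\omega(\log n)$, then $\log_2(1+a/L)=\log_2(h/L)+o(1)$, which yields the last claim.
\qed
\end{proof}

\end{document}
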